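# A Horizon Trichotomy for LTL and Omega-Regular Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning and statistical model checking often handle an $\omega$-regular objective by scoring the labels of finite episodes. We determine how long these episodes must be as a function of the recurrence time $T$ of the environment alone. For every $\omega$-regular objective, the length needed to evaluate a Markov chain is constant, polynomial in $T$, or $2^{\tilde\Theta(T)}$. A decidable condition on the syntactic semigroup, which we call splice stability, separates the polynomial case from the exponential one. For control in Markov decision processes, we classify a family that includes all prefix-independent objectives: a reward with polynomial horizon exists exactly when the objective is splice-stable and closed under shuffling. The lower bounds apply to every reward computed from labels, whichever automaton is used to build it.

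## 1 Introduction

A standard way to learn with a linear temporal logic (LTL) or $\omega$-regular objective is to compile it into a reward. An automaton reads the labels produced by the environment, and the learner maximizes a score derived from its run (Hahn et al. 2019; Bozkurt et al. 2020). These translations become correct as the episode length grows or the discount factor tends to one. Their usefulness depends on how large the horizon has to be.

Without assumptions on the environment, no horizon suffices. Yang, Littman, and Carbin (2022) showed that the only LTL objectives admitting probably approximately correct (PAC) learning are the *finitary* ones, which are decided by a prefix of bounded length. Perez, Somenzi, and Trivedi (2024) proposed an additional parameter, the $\varepsilon$-recurrence time, which measures how long a run takes to exhibit its recurrent behavior. Their analysis starts by estimating the probability of satisfaction in a Markov chain from episodes of that length.

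Their parameter belongs to the product of the environment with an automaton. It therefore combines the speed of the environment, the difficulty of the objective, and the choice of automaton. A fast environment and a short formula can still require very long episodes.

**Example 1 (A fast environment with a slow verdict).** Consider $\varphi=\mathbf G(r\to(w\,\mathbf U\,g))$: after a request, wait until a grant. A hub feeds two lines of $n$ waiting states, each of which can be entered directly from the hub. At each waiting state, a fair coin decides between advancing and returning to the hub with a grant. A request is issued only on entering the first state of line $0$. One line ends in a time-out, where neither $w$ nor $g$ holds, and the other ends in a grant.

If the time-out is on line $0$, then $\varphi$ holds with probability $0$. If it is on line $1$, then $\varphi$ holds with probability $1$. Both chains take all of their transitions within $O(n\log n)$ expected steps. Yet their label sequences cannot be distinguished in fewer than $2^{\Omega(n)}$ steps.

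The example combines two frequent behaviors, a request followed by waiting and waiting followed by a time-out, into a rare one. We call this a *splice*, and we show that splices are the only obstruction to evaluating an objective from polynomially long episodes.

**Contributions.** We prove two classification theorems, in which $T$ bounds the recurrence time of the environment.

1. For Markov chains, every $\omega$-regular objective has horizon $O(1)$, $T^{\Theta(1)}$, or $2^{\tilde\Theta(T)}$, and we can decide which (Theorem 1). The same trichotomy describes the number of samples needed for PAC estimation when only labels are observed.
2. For Markov decision processes (MDPs), we consider objectives whose residual language changes finitely often along every word. They include invariance, reachability, all prefix-independent objectives, and their Boolean combinations. Such an objective has a value-preserving reward with polynomial horizon if it is splice-stable and shuffle-closed. Otherwise it needs horizon $2^{\Omega(T/\log T)}$ (Theorem 2).

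The main difficulty is the upper bound of Theorem 1. Splices occur for every objective, and they may compete with each other at many exponential time scales. We show that for a stable objective they are unlikely to overturn the verdict seen in polynomial time.

**Related work.** Yang, Littman, and Carbin (2022) and Alur et al. (2022) prove impossibility using arbitrarily small transition probabilities, which a bound on the recurrence time excludes. Positive results use the minimum transition probability (Daca et al. 2017), the recurrence time of the product (Perez, Somenzi, and Trivedi 2024), or a distance to the target (Svoboda, Bansal, and Chatterjee 2024). Le et al. (2024) translate $\omega$-regular objectives to limit-average rewards. These works do not classify objectives by their horizon in rapidly recurrent environments.

Esparza and Grande (2023) test $\omega$-regular properties from labels alone by inspecting the second half of a trace. Our window score builds on that test. Their bounds depend on progress parameters of the product. Esparza and Fischer (2025) study runtime verdicts with confidence.

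Our proofs use classical facts about random walks on semigroups (Högnäs and Mukherjea 2011) and the formula of Freidlin and Wentzell (1984), which Solan (2003) and Chatterjee (2012) applied to perturbations of stochastic games. Shuffle closure is a relative of the mixing conditions of Kopczyński (2006) and Gimbert (2007). Trichotomies for regular languages are known in other models of computation (Aaronson, Grier, and Schaeffer 2019; Bathie, Fijalkow, and Mascle 2025).

## 2 Preliminaries

In a finite MDP, each state-action pair has a distribution over *transitions*. A transition has positive probability, a target state, and a label from a finite alphabet $\Sigma$. Labels on states are a special case. The *trace* of a run is its sequence of labels. Policies may use history and randomness, and a *positional* policy chooses one fixed action in each state. A Markov chain is an MDP with one action per state. We write BSCC for bottom strongly connected component.

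An *end component* is a strongly connected set of transitions that contains all transitions of each state-action pair it uses. Under every policy, the transitions taken infinitely often almost surely form an end component (Baier and Katoen 2008). When a construction labels a transition by a word, the transition stands for a path that spells the word.

Fix an $\omega$-regular language $W\subseteq\Sigma^\omega$ and a deterministic parity automaton for it with $Q$ states. Priorities are on transitions, and a word is accepted if the largest priority seen infinitely often is even. The *priority* of an interval of a trace is the largest priority seen while reading that interval. A *residual* of $W$ is a language $\{\alpha:p\alpha\in W\}$ with $p\in\Sigma^*$. We write $\alpha\sim\beta$ if $\alpha$ and $\beta$ belong to the same residuals. Constants may depend on $W$ and the automaton.

The *profile* $\eta(u)$ of a nonempty word records, for each automaton state, the state reached on $u$ and the largest priority seen. Profiles form a finite semigroup $\mathcal S$, and we let $N=|\mathcal S|$. We write $\mathcal S^1$ for $\mathcal S$ with an identity adjoined. The $\sim$-class of $u_1u_2\cdots$ depends only on the profiles of the $u_i$. We therefore regard infinite products of elements of $\mathcal S$, such as $k^\omega$, as $\sim$-classes. The *syntactic semigroup* $\mathcal S_W$ is the smallest quotient of $\mathcal S$ with the same property. It is computable and depends only on $W$ (Arnold 1985; Perrin and Pin 2004). The facts below hold in both semigroups.

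Every finite semigroup $D$ has a least ideal $K(D)$, its *kernel*. An idempotent $f\in D$ lies in $K(D)$ exactly when $fDf$ is a group, and every element of $K(D)$ lies in such a group. Consequently,

$$\text{for all }k\in K(D)\text{ and }m\in D^1\text{ there is }m'\in D\text{ with }kmm'=k.\tag{1}$$

Any product can be shortened to at most $N$ of its factors without changing its value, by deleting the factors between equal partial products.

**Lemma 1.** *Every infinite product of elements of a subgroup with identity $f$ equals $f^\omega$. If $X_1,X_2,\ldots$ are i.i.d. and their support generates $D$, then almost surely the partial products enter $K(D)$, and $kX_1X_2\cdots=k^\omega$ for all $k\in K(D)$.*

*Proof.* In a finite group, some partial product $g$ recurs, so the infinite product is $gf^\omega$. As $f$ is a power of $g$, this is $g^\omega=f^\omega$.

For the second claim, let $f$ be the identity of the group containing $k$. Almost surely, a fixed sequence with product $f$ occurs twice in a row infinitely often. The first occurrence takes the partial product into $K(D)$. Cutting in the middle of disjoint double occurrences writes $kX_1X_2\cdots$ as a product of elements of $fDf$. ∎

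Every $m\in D$ is a partial product with positive probability, so

$$(km)^\omega=k^\omega\quad\text{and}\quad(mk)^\omega=mk^\omega\qquad(k\in K(D),\ m\in D).\tag{2}$$

For nonnegative weights $w$ on $\mathcal S$, let $V_w$ be the infinite product of i.i.d. terms with law proportional to $w$.

**Lemma 2.** *If $w/C\le w'\le Cw$, then $\Pr(V_w\in A)\le C^{4N}\Pr(V_{w'}\in A)$ for every set $A$ of classes.*

*Proof.* By Lemma 1, $V_w$ is determined by the point at which the Markov chain of partial products enters the kernel. This chain has at most $N$ states outside the kernel.

The Freidlin–Wentzell formula states that if a set of $n$ states is left almost surely, each exit probability is a ratio of two fixed polynomials of degree $n$ in the transition probabilities, both with nonnegative coefficients (see Chatterjee 2012, Theorem 3). Here each transition probability changes by a factor of at most $C^2$. ∎

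## 3 Main Results

We begin with Markov chains. A *tour* of a BSCC is a path that takes every one of its transitions.

**Definition 1.** The *$\varepsilon$-recurrence time* of a Markov chain is the least $T$ such that, with probability at least $1-\varepsilon$, the first $T$ steps contain two consecutive tours of a BSCC.

Perez, Somenzi, and Trivedi (2024) ask instead for two visits to each state. We count transitions because they carry the labels. We require consecutive tours because visit counts do not bound return times. For instance, suppose that $s$ moves to $s'$ with probability $\varepsilon/3$, that $s'$ returns with a tiny probability $p$, and that both loop otherwise. Both states are visited twice in a time independent of $p$, although the probability of $\mathbf{GF}s$ jumps at $p=0$.

**Definition 2.** The *horizon* $H_W(T,\varepsilon)$ is the least $H$ for which some score $R:\Sigma^H\to[0,1]$ satisfies
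$$|\mathbb E[R]-\Pr(W)|\le3\varepsilon$$
in every Markov chain with $\varepsilon$-recurrence time at most $T$.

The score is an arbitrary function of the first $H$ labels, and may depend on $T$ and $\varepsilon$. We now give the condition that governs $H_W$.

**Definition 3.** Let $e$ be an idempotent of a semigroup, and let $a,b,c,d$ be elements or the adjoined identity. Then $aed$ is a *splice* with *parents* $aeb$, $ceb$, and $ced$. It is a splice *over* a set $G$ if all three parents lie in $G$.

The objective $W$ is *splice-stable*, or *stable*, if for every subgroup $G$ of $\mathcal S_W$ with identity $f$, and every splice $t\in f\mathcal S_Wf$ over $G$,
$$k^\omega=f^\omega\qquad\text{for all }k\in K(\langle G,t\rangle).$$

Stability can be decided by enumeration. The syntactic semigroup of an LTL formula has only trivial subgroups (Perrin and Pin 2004). For LTL the condition therefore says that, for idempotents $e$ and $f$,
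$$aeb=ceb=ced=f\quad\Longrightarrow\quad(f\,aed\,f)^\omega=f^\omega .$$

Multiplying a splice and its parents by the same elements on the left and right gives another splice. Also, if $W$ is stable, then the condition of Definition 3 holds in $\mathcal S$. Indeed, the quotient map to $\mathcal S_W$ preserves subgroups, splices, kernels, and infinite products.

### 3.1 The Lower Bound

Every failure of stability gives a version of Example 1.

**Lemma 3.** *If $W$ is not stable, there is $\Delta>0$ such that for every $n\ge1$ there are Markov chains $M$ and $M'$ with the following properties.*

1. *They have $O(n)$ transitions, and from every state they complete a tour in $O(n\log(2n))$ expected steps.*
2. *The laws of their first $H$ labels are within $H2^{-n}$ in total variation.*
3. *Their probabilities of satisfying $W$ differ by at least $\Delta$.*

*Proof.* Take $G$, $f$, $t=aed$, and $k$ violating Definition 3. Then $t\notin G$ by Lemma 1. Replace $a,c,b,d$ by $ae,ce,eb,ed$, and represent each semigroup element by a fixed word. Choose a word $p$ such that exactly one of $pk^\omega$ and $pf^\omega$ is in $W$.

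Both chains read $p$ and arrive at a hub. They also have states $(i,j)$ for $i\in\{0,1\}$ and $0\le j\le n$.

- With probability $1/2$, the hub reads a uniform element of $G$ and returns to itself.
- Otherwise it moves to a uniform state $(i,j)$ with $j<n$, reading $a$ if this state is $(0,0)$ and $c$ if not.
- A state $(i,j)$ with $j<n$ either advances to $(i,j+1)$ reading $e$, or returns to the hub reading $b$, each with probability $1/2$.
- The states $(0,n)$ and $(1,n)$ return to the hub. They read $d$ and $b$, respectively, in $M$, and $b$ and $d$ in $M'$.

The hub is reached in $O(1)$ expected steps from any state. An excursion from the hub takes any given transition of the BSCC with probability $\Omega(1/n)$. The coupon collector bound gives part 1.

Couple the excursions of the two chains by exchanging the lines whenever the entry point has $j\ge1$. The two words agree unless the excursion enters at $j=0$ and reaches $j=n$. This has probability at most $2^{-n}$, which gives part 2.

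In $M'$ every excursion has its image in $G$, so their product is $f^\omega$. In $M$ the images lie in $G\cup\{t\}$. Cut their sequence after each $t$. This gives i.i.d. blocks $gt$, where $g$ is the product of the preceding run of elements of $G$.

Each $g\in G$ has probability at least $1/(4|G|)$. Indeed, the run is nonempty with probability at least $1/2$, and given its length and earlier terms, its last term takes each value with probability at least $1/(2|G|)$. Write $kt=(g_1t)\cdots(g_rt)$. The sequence starts with these blocks with probability at least $\Delta=(4|G|)^{-r}$. Its product is then almost surely $(kt)^\omega=k^\omega$. This proves part 3. ∎

### 3.2 The Window Algorithm

Call a strongly connected Markov chain *$\tau$-connected*, for an integer $\tau\ge2$, if it has at most $\tau$ transitions and takes any given transition within $\tau$ expected steps from any state. Each transition then has probability at least $1/\tau$.

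Fix a state $s$ of such a chain. An *excursion* runs from $s$ to the first return to $s$. The profiles of successive excursions are i.i.d., and we denote their law by $\mu$.

We first show that every rare profile is a splice of much more frequent ones (Lemma 4). We then show that such splices are harmless for a stable objective (Lemmas 5 and 6). Finally, we recover the verdict from labels alone (Lemma 7).

**Lemma 4.** *There is a constant $C_1$ such that every $t$ with $0<\mu(t)\le\tau^{-C_1}$ is a splice whose parents each have probability at least $\mu(t)^{2/3}$.*

*Proof.* Let $x\ne s$ be a state. Let $A(x,m)$ be the probability that an excursion has a prefix with profile $m$ that ends at $x$. Let $B(x,m)$ be the probability that the path from $x$ to its first visit to $s$ has profile $m$. If $v$ is a path from $x$ to $y$ that avoids $s$, possibly empty, the strong Markov property gives

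$$\mu(m\,\eta(v)\,m')\ge A(x,m)\,\tau^{-|v|}\,B(y,m').\tag{3}$$

An excursion visits $x$ with probability at least $1/\tau$. Hence there are profiles $\alpha_x,\beta_x$ with $A(x,\alpha_x)\ge1/(N\tau)$ and $B(x,\beta_x)\ge1/N$.

The expected number of positions at which an excursion is at $x$, with prefix profile $m$ and suffix profile $m'$, is at most $\tau A(x,m)B(x,m')$. There are at most $\tau N^2$ triples $(x,m,m')$. Put $\rho=\mu(t)$. By a union bound, some excursion with profile $t$ satisfies
$$A_jB_j\ge\frac{\rho}{2\tau^2N^2}$$
at every interior position $j$, where $A_j$ and $B_j$ are the values of $A$ and $B$ at that position.

Let $\ell$ be its length, and set $A_0=1$ and $A_\ell=\rho$. Then $A_{j+1}\ge A_j/\tau$ for all $j<\ell$. At the first $j$ with $A_j\le\sqrt\rho$, we thus have $A_j\ge\sqrt\rho/\tau$. For large $C_1$ we have $\sqrt\rho\,\tau^{-N-2}>\rho$, so $j+N+1<\ell$. In particular $j$ is interior, and $B_j\ge\sqrt\rho/(2\tau^2N^2)$.

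Write the excursion as $uvu'$, where $|u|=j$, $|v|=N+1$, and $v$ runs from $x$ to $y$. Two nonempty prefixes of $v$ have the same profile, so $\eta(v)=m_1em_2$ for an idempotent $e$. Therefore $t$ is a splice with parents
$$\eta(uv)\beta_y,\qquad\alpha_x\eta(v)\beta_y,\qquad\alpha_x\eta(vu').$$
By (3), each has probability at least $\sqrt\rho\,\tau^{-N-4}/(2N^3)$. This is at least $\rho^{2/3}$ for large $C_1$. ∎

Definition 3 concerns a single splice. The next lemma allows several.

**Lemma 5.** *Let $W$ be stable, and let $G$ be a subgroup of $\mathcal S$ with identity $f$. Let $D$ be generated by $G$ and a set $Y\subseteq f\mathcal Sf$ of splices over $G$. Then $k^\omega=f^\omega$ for all $k\in K(D)$.*

*Proof.* For $t\in Y$ and $k\in K(\langle G,t\rangle)$, stability and (2) give $tf^\omega=tk^\omega=(tk)^\omega=f^\omega$. The elements of $G$ also fix $f^\omega$, so all of $D$ does. It now suffices to find one $h\in K(D)$ with $h^\omega=f^\omega$. For then every $k\in K(D)$ satisfies $k^\omega=(kh)^\omega=kh^\omega=f^\omega$.

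For an idempotent $h\in D$, let $G_h$ be the group of units of the monoid $hDh$. Call $h$ *good* if $h^\omega=f^\omega$ and $hGh\subseteq G_h$. The element $f$ is good. Choose a good $h$ that minimizes $|hDh|$.

Suppose that $hDh\ne G_h$. Choose $t=hmh\notin G_h$, where $m$ is a product of generators with as few factors from $Y$ as possible. There is at least one such factor, since $h$ is good. Replacing it by any of its parents gives an element of $G_h$. So $t$ is a splice over $G_h$.

Let $h'$ be an idempotent in $K(\langle G_h,t\rangle)$. Stability gives $h'^\omega=h^\omega$. Also, $h'Gh'=h'(hGh)h'$ lies in the group $h'\langle G_h,t\rangle h'$. Thus $h'$ is good. Since $t$ is not a unit, $h'\ne h$, and so $h'Dh'\subsetneq hDh$. This contradicts minimality. Hence $hDh$ is a group and $h\in K(D)$. ∎

The parents in Lemma 4 may themselves be rare, so Lemma 5 has to be applied at successive time scales. For $\Lambda>1$, call $w:\mathcal S\to[0,1]$ *$\Lambda$-admissible* if some element has weight $1$, and every $t$ with $0<w(t)<1$ is a splice whose parents have weight at least $\Lambda w(t)$. Let $D(w)$ be the semigroup generated by the elements of weight $1$.

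**Lemma 6.** *Let $W$ be stable. There are constants $C,\kappa>0$ such that, for every $\Lambda$-admissible $w$ and every $k\in K(D(w))$,*
$$\Pr(kV_w\ne k^\omega)\le C\Lambda^{-\kappa}.$$

*Proof.* Let $U$ be generated by the support of $w$, and let $D=D(w)$. We use induction on $|U\setminus D|$. Lemma 1 handles the case $U=D$. Otherwise we change the weights in four steps.

*Step 1: closing under products.* Let $w^*(t)$ be the maximum of $\prod_iw(t_i)$ over factorizations $t=t_1\cdots t_j$. It is attained with $j\le N$. Group the terms of $V_w$ into blocks whose lengths are independent and uniform in $\{1,\ldots,N\}$. The law of a block's product is within constant factors of $w^*$. By Lemma 2, we may replace $w$ by $w^*$ at the cost of a constant factor.

The weight $w^*$ has support $U$ and equals $1$ exactly on $D$. It is $\Lambda$-admissible, as we see by replacing a factor of weight below $1$ by its parents in an optimal factorization. So we may assume $w(mm')\ge w(m)w(m')$.

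*Step 2: passing to a group.* Let $f$ be the identity of the group containing $k$, and let $G=fDf$. Since $k=kf$ and $kf^\omega=k^\omega$, it suffices to bound $\Pr(fV_w\ne f^\omega)$. Cutting at every term equal to $f$ writes $fV_w$ as a product of i.i.d. elements $fBf$. Here $B$ is the possibly empty product of the terms between two cuts.

For $t\in f\mathcal Sf$, we claim that $\Pr(fBf=t)$ is within constant factors of $w(t)$. The lower bound $w(t)/N^2$ comes from the block with the single term $t$, or from the empty block if $t=f$.

For the upper bound, a block of $j$ terms has a subsequence of at most $N$ terms with the same product. If $fBf=t$, the weights of this subsequence multiply to at most $w(t)$. There are $O((j+1)^N)$ choices for its positions and values, and each other term differs from $f$ with probability at most $1-1/N$. The sum over $j$ is $O(w(t))$.

By Lemma 2, it suffices to bound $\Pr(V_w\ne f^\omega)$ after restricting $w$ to $f\mathcal Sf$. The restriction is $\Lambda$-admissible because $w(fmf)\ge w(m)$. It has support $fUf$ and equals $1$ exactly on $G$, and $fUf\setminus G\subseteq U\setminus D$. If $fUf=G$, Lemma 1 finishes the proof.

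*Step 3: changing the time scale.* Let $\rho$ be the largest weight outside $G$. Obtain $w_1$ by dividing all weights outside $G$ by $\rho$. Step 1, applied to $g$ and $g^{-1}$, gives $w(gt)=w(t)$ for $g\in G$.

Absorb every run of terms from $G$ into the next term outside $G$. Under both $w$ and $w_1$, the resulting terms are i.i.d. with law proportional to $w$ on $fUf\setminus G$. So $V_{w_1}$ and $V_w$ have the same law.

*Step 4: promoting the most frequent splices.* Let $\kappa'\le1$ be an exponent supplied by the induction hypothesis, and put $\lambda=(4N+1)/\kappa'$. The intervals $[\gamma^\lambda,\gamma)$, for $\gamma=\Lambda^{-\lambda^{-j}}$ and $1\le j\le N+1$, are disjoint. Choose one that contains no value of $w_1$. Obtain $w_2$ by raising every weight that is at least $\gamma$ to $1$.

If $t\notin G$ and $w_2(t)=1$, the parents of $t$ have $w$-weight at least $\Lambda\gamma\rho>\rho$, so they lie in $G$. Thus Lemma 5 applies to $D(w_2)$, which strictly contains $G$.

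If $0<w_2(t)<1$, then $w_2(t)<\gamma^\lambda$, and each parent has $w_2$-weight either $1$ or at least $\Lambda w_2(t)$. Thus $w_2$ is $\gamma^{-\lambda}$-admissible.

A fixed sequence of at most $N$ terms of $w_2$-weight $1$ has its product in $K(D(w_2))$. This sequence appears before any term of smaller weight, except with probability $O(\gamma^\lambda)$. At that point the partial product $k'$ lies in $K(D(w_2))$, and $k'^\omega=f^\omega$ by Lemma 5. The induction hypothesis, applied to the remaining terms, gives $\Pr(V_{w_2}\ne f^\omega)=O(\gamma^{\lambda\kappa'})$. By Lemma 2,
$$\Pr(V_{w_1}\ne f^\omega)=O(\gamma^{\lambda\kappa'-4N})=O(\gamma)=O\big(\Lambda^{-\lambda^{-N-1}}\big).$$
The induction has at most $N$ levels, so the constants are uniform. ∎

A score sees neither the excursions nor their law. Algorithm 1 therefore tries several scales, most of which are far from the frequency of every profile. For a sufficiently large integer constant $E$, let
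$$\theta_i=\tau^{-E^i},\qquad\ell_i=\theta_i^{-(N+2)}.$$

> **Algorithm 1: The window score $R_\tau$**
>
> **Input:** the first $(\tau+1)\ell_{2N+1}$ labels of a trace
>
> 1. Run the parity automaton on the input.
> 2. For $i=1,\ldots,2N+1$, form the *windows* $(j\ell_i,(j+1)\ell_i]$ for $j=1,\ldots,\tau$. Scale $i$ *accepts* if all of its windows have the same even priority.
> 3. Return $1$ if more than $N$ scales accept, and $0$ otherwise.

**Lemma 7.** *Let $W$ be stable. Suppose that a trace consists of a fixed word of length at most $\tau$, followed by the trace of a $\tau$-connected chain. With probability $1-O(1/\tau)$, the score $R_\tau$ equals $1$ exactly when the trace is in $W$.*

*Proof.* Consider excursions from the state $s$ at which the chain starts. For at least $N+1$ scales, no value of $\mu$ lies in $[\theta_{i+1},\theta_i)$. It suffices to show that each such scale is correct with probability $1-O(1/\tau)$. Fix one, and write $\theta=\theta_i$ and $\ell=\ell_i$.

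Call a profile *common* if its probability is at least $\theta$, and let $D$ be generated by the common profiles. Let $w$ equal $1$ on common profiles and $\mu$ elsewhere. Every other profile has probability below $\theta^E$, so $w$ is $\theta^{-E/3}$-admissible by Lemma 4. Since $\mu\le w\le\mu/\theta$, Lemmas 2 and 6 give

$$\Pr(kV_\mu\ne k^\omega)\le C\theta^{\kappa E/3-4N}=O(1/\tau)\qquad(k\in K(D)).\tag{4}$$

The following two events also have probability $1-O(1/\tau)$.

- *The first $(\tau+1)\ell$ excursions are common.* This fails with probability at most $(\tau+1)\ell N\theta^E$.
- *The interval $(\tau,\ell]$ and every window contain consecutive complete excursions with product in $K(D)$.* A fixed sequence of at most $N$ common profiles has such a product. From any state, it is completed within $\tau+\tau N\theta^{-N}$ expected steps. Markov's inequality and a union bound give failure probability $O(\tau^2\theta^2)$.

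Assume both events. Let $k$ be the first partial product of the excursions that lies in $K(D)$. It is completed by time $\ell$. By (4) and the strong Markov property, we may also assume that the infinite product of the excursions is $k^\omega$.

Let $q$ be the automaton state reached after $k$, and let $Z=qD^1$ be its orbit. By (1), all states of $Z$ can reach each other by elements of $D$. Let $\pi$ be the largest priority seen when any element of $D$ is read from any state of $Z$.

Every $k'\in K(D)$ has priority $\pi$ from every $q'\in Z$. To see this, choose $m\in D$ with priority $\pi$ from $q'k'$, and use (1) to write $k'=k'mm'$.

Each window contains such a $k'$, and is contained in a sequence of common excursions read from a state of $Z$. So every window has priority $\pi$. The largest recurring priority on $k^\omega$ is also $\pi$. Hence the scale accepts exactly when the trace is in $W$. ∎

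We can now prove the classification.

**Theorem 1 (Trichotomy).** *Let $W$ be $\omega$-regular. For every sufficiently small fixed $\varepsilon>0$, the following hold as $T\to\infty$.*

1. *If $W$ is finitary, then $H_W(T,\varepsilon)=O(1)$.*
2. *If $W$ is stable and not finitary, then $\Omega(T)\le H_W(T,\varepsilon)\le(T/\varepsilon)^{O(1)}$. The exponent depends only on $W$.*
3. *If $W$ is not stable, then $2^{\Omega(T/\log T)}\le H_W(T,\varepsilon)\le2^{O(T\log T)}$.*

*Which case holds is decidable from an automaton or an LTL formula for $W$.*

*Proof.* We start with the upper bounds. Case 1 is immediate. Call a BSCC *fast* if, conditional on entering it, the run completes two tours by time $T$ with probability at least $1/2$. In every other BSCC, success is less likely than failure. So with probability at least $1-2\varepsilon$, the run enters a fast BSCC by time $T$.

A fast BSCC has at most $T$ transitions. The first tour visits any given state, and the second takes any given transition. By the strong Markov property, that transition is taken within $T$ steps from that state with probability at least $1/2$. The BSCC is therefore $2T$-connected.

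For stable $W$, condition on the path up to entry and apply Lemma 7 with $\tau=\lceil C'T/\varepsilon\rceil$, for a large constant $C'$. The score differs from the indicator of $W$ with probability at most $3\varepsilon$.

For arbitrary $W$, every profile in the support of $\mu$ comes from an excursion of length at most $\tau N+1$. Use a single scale with $\theta=\tau^{-\tau N-1}$. All these profiles are then common, so Lemma 1 replaces (4) in the proof of Lemma 7. This gives the upper bound in case 3.

If $W$ is not finitary, then for every $n$ some word of length $n$ has a residual that is neither empty nor universal. There are finitely many residuals. So this word has an accepted and a rejected ultimately periodic continuation, both of bounded size. They give two deterministic chains with recurrence time $n+O(1)$ that agree for $n$ steps and have opposite verdicts. Thus $H_W=\Omega(T)$.

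If $W$ is not stable, take $n=\Theta(T/\log T)$ in Lemma 3. With a small enough constant, Markov's inequality bounds the $\varepsilon$-recurrence time of both chains by $T$. A valid score requires $\Delta\le6\varepsilon+H2^{-n}$, which proves the lower bound for $\varepsilon<\Delta/7$.

Finally, stability is decidable, and $W$ is finitary exactly when no residual other than $\emptyset$ and $\Sigma^\omega$ lies on a cycle of the residual automaton. ∎

The same three cases describe PAC estimation from labels. By Hoeffding's inequality, averaging the score over $O(\log(2/\delta)/\varepsilon^2)$ episodes estimates $\Pr(W)$ within $4\varepsilon$ with confidence $1-\delta$. Conversely, the indistinguishability arguments apply to any adaptive procedure with resets that reads $H$ labels in total, since it starts at most $H$ excursions.

In case 3, no choice of deterministic parity automaton makes the product recur quickly. Suppose that the products with $M$ and $M'$ both had $\varepsilon$-recurrence time at most $T'$. By the argument on fast BSCCs, the priority of the interval $(T',T'+2T'/\varepsilon]$ would give a score accurate to $3\varepsilon$ on both chains. Hence $T'=2^{\Omega(T/\log T)}$.

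### 3.3 Rewards for MDPs

A reward must remain accurate when a policy is chosen to maximize it. For this setting we use a recurrence bound that holds from every state.

**Definition 4.** An MDP is *$T$-recurrent* if it has at most $T$ transitions, and every positional policy completes a tour of a BSCC within $T$ expected steps from every state. The *control horizon* $H^*_W(T,\varepsilon)$ is the least $H$ for which some $R:\Sigma^H\to[0,1]$ satisfies
$$\Big|\sup_\sigma\mathbb E_\sigma[R]-\sup_\sigma\Pr\nolimits_\sigma(W)\Big|\le\varepsilon$$
in every $T$-recurrent MDP. The suprema range over all policies.

**Definition 5.** An objective is *staged* if its residual changes finitely often along every infinite word. For a residual $L$, let $\Gamma_L$ be the set of letters that leave $L$ unchanged. A staged objective is *shuffle-closed* if the following holds for every residual $L$ and all $u,v\in\Gamma_L^+$ with $(uv)^\omega\in L$: an infinite sequence of independent fair choices between $u$ and $v$ almost surely spells a word of $L$.

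The residual automaton of a staged objective has no cycles other than self-loops. For words over $\Gamma_L$, membership in $L$ is unaffected by adding or deleting a finite prefix.

Let $\mathcal S_L=\eta(\Gamma_L^+)$. If $D$ is a subsemigroup of $\mathcal S_L$ and $k,k'\in K(D)$, then $k^\omega=kk'^\omega$ by (2). So the $\omega$-powers of the elements of $K(D)$ are either all in $L$ or all outside it. In particular, Lemma 1 makes shuffle closure decidable in $\mathcal S$.

**Lemma 8.** *If $W$ is staged and not shuffle-closed, then $H^*_W(T,\varepsilon)=2^{\Omega(T/\log T)}$ for every fixed $\varepsilon<1/2$.*

*Proof.* Take $L,u,v$ violating the definition, and treat $u$ and $v$ as two symbols. Choose a word in these symbols, of length $\ell$, whose profile is in $K(\langle\eta(u),\eta(v)\rangle)$. No periodic symbol sequence that contains it is in $L$.

Among words $z$ that contain both symbols and satisfy $z^\omega\in L$, choose one for which the set $\Phi$ of factors of $z^\omega$ of length at most $\ell$ is maximal. Let $my$ be a shortest word that is not a factor of $z^\omega$, where $y$ is a symbol. Then $m,y\in\Phi$ and $|my|\le\ell$.

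No symbol sequence in $L$ contains $my$ and every word of $\Phi$ infinitely often. Otherwise, choose two late symbol boundaries with the same automaton state that enclose all these words and the largest recurring priority. Repeating the enclosed word would contradict the maximality of $\Phi$.

Mark a position $1$ on the cycle $z$ just after an occurrence of $m$, and a position $0$ just before an occurrence of $y$. For $i,j\in\{0,1\}$, let $z_{ij}$ be a segment of $z^\omega$ from position $i$ to position $j$ that contains every word of $\Phi$. Then $z_{i1}z_{0j}$ contains $my$.

Build an MDP that reads a word $p$ with residual $L$ and then cycles through states $s_0,\ldots,s_n$. Each $s_j$ with $j<n$ has two actions, both leading to $s_{j+1}$. The first reads $z_{11}$ or $z_{10}$, each with probability $1/2$. The second reads $z_{00}$. The state $s_n$ reads $z_{01}$ and returns to $s_0$. Every positional policy completes a tour in $O(\log n)$ expected laps, so the MDP is $O(n\log n)$-recurrent.

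Fix any policy and any lap after the first. With conditional probability at least $2^{-n}$, every use of the first action in this lap yields $z_{11}$. In that case the trace acquires a new occurrence of $my$. Hence $my$ almost surely occurs infinitely often, and the optimal probability of $W$ is $0$.

Now consider the policy that, in each lap, uses the first action until it sees $z_{10}$ and the second action afterwards. It spells $pz_{11}^\omega$, except with probability $2^{-n}$ per lap. This word is in $W$ and is the trace of a deterministic chain of constant size. A valid reward must therefore give it at least $1-\varepsilon$. It follows that $1-\varepsilon-H2^{-n}\le\varepsilon$. ∎

For the upper bound, let $F$ be a strongly connected set of transitions with labels in $\Gamma_L$. Let $D_s(F)$ be the semigroup of profiles of its cycles at a state $s$. Call $F$ *winning* if the $\omega$-powers of $K(D_s(F))$ are in $L$. By Lemma 1, this means that every Markov chain with transition set $F$ almost surely produces a trace in $L$. The definition therefore does not depend on $s$. Let $J_s(F)$ be the ideal of $\mathcal S_L$ generated by $K(D_s(F))$.

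**Lemma 9.** *Let $W$ be staged, and let $F$ and $F'$ be such sets, both passing through $s$.*

1. *If $F\subseteq F'$, then $J_s(F')\subseteq J_s(F)$.*
2. *If $J_s(F)=J_s(F')$, then $F$ is winning exactly when $F'$ is.*
3. *If $W$ is shuffle-closed, and some cycle $z$ takes exactly the transitions of $F$ and satisfies $z^\omega\in L$, then $F$ is winning.*

*Proof.* Part 1 holds because $K(D_s(F'))$ lies in the ideal generated by any element of $D_s(F')$.

For part 2, take idempotents $f$ and $f'$ in the two kernels. They generate the same ideal of the finite semigroup $\mathcal S_L$. Such idempotents are conjugate: $f=xy$ and $f'=yx$ for some $x,y\in\mathcal S_L$ (Perrin and Pin 2004). Thus $f^\omega=xf'^\omega$, and the two have the same verdict.

For part 3, we show by induction on length that every path of $F$ is contained in a cycle with the stated properties. These properties are preserved by powers and rotations. So suppose that $z$ ends with a path $\xi$, and let $t$ be a transition that extends $\xi$. Write $z=z_1z_2$, where $z_2$ starts with $t$.

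If $z_1$ is empty, then $zz$ contains $\xi t$. Otherwise, $z_1$ and $z_2$ are cycles at the same state. Choose a concatenation of them that contains $z_1z_2z_2$ and has its profile in $K(\langle\eta(z_1),\eta(z_2)\rangle)$. It contains $\xi t$, and its $\omega$-power is in $L$ by shuffle closure and Lemma 1.

Finally, apply this to a cycle at $s$ whose profile is in $K(D_s(F))$. After rotation, the resulting cycle also has its profile in this kernel. ∎

**Theorem 2 (Polynomial-Horizon Rewards).** *Let $W$ be a staged $\omega$-regular objective. If $W$ is stable and shuffle-closed, then $H^*_W(T,\varepsilon)\le(T/\varepsilon)^{O(1)}$ for $\varepsilon\le1/2$, and Algorithm 1 provides the reward. Otherwise, $H^*_W(T,\varepsilon)=2^{\Omega(T/\log T)}$ for every sufficiently small fixed $\varepsilon$. The lower bound also holds for every unstable $\omega$-regular objective, staged or not.*

*Proof.* The lower bounds follow from Lemmas 3 and 8. Assume that $W$ is stable and shuffle-closed.

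Take the product of the MDP with the residual automaton. It has at most $Q$ layers, one for each residual. Within $T$ expected steps, a positional policy either leaves its current layer for good or tours a BSCC in it. The product is therefore $QT$-recurrent. We work in the product and rename $QT$ as $T$. Every strongly connected set lies in one layer, and we judge whether it is winning by the residual of that layer.

Let $v^*$ be the maximum probability of reaching a winning end component. Playing uniformly in such a component satisfies $W$ almost surely. Conversely, consider a run that satisfies $W$ and whose recurring transitions form an end component. Choose two late positions, with the same MDP state and automaton state, that enclose all those transitions and the largest recurring priority. By Lemma 9(3), the component is winning. Thus $v^*=\sup_\sigma\Pr_\sigma(W)$.

*Some policy earns almost $v^*$.* Follow a positional policy that reaches a winning end component with probability $v^*$. No new states are visited after a tour, so it does so by time $\tau$ with probability at least $v^*-T/\tau$. Let $F$ be the component reached.

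For each state-action pair of $F$, choose a positional policy in $F$ that plays this pair and returns to its state almost surely. By $T$-recurrence, each transition of the pair has stationary frequency at least $1/T$. Average these stationary frequencies over the pairs, and choose actions in proportion to the averages. The resulting Markov chain has transition set $F$, and each transition has stationary frequency at least $1/T^2$.

The expected time from the target of a transition until that transition is taken again is therefore at most $T^2$. Applying this bound backwards along a simple path shows that the chain is $T^3$-connected. For $\tau\ge T^3$, Lemma 7 shows that the combined policy earns at least $v^*-O(T/\tau)$.

*No policy earns much more than $v^*$.* For a set $F$ of transitions, call a step *$F$-transient* if its transition belongs to no end component contained in $F$. Count such steps until the run first leaves $F$.

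Under a positional policy, the expected count is at most $T$. Indeed, after a tour, either the run has left $F$ or its BSCC is an end component in $F$. The same bound holds for all policies, because positional policies maximize the discounted count and we can let the discount tend to one. By Markov's inequality and iteration, the count reaches $2Tj$ with probability at most $2^{-j}$.

Let $H$ be the episode length of Algorithm 1, and put
$$\beta=2T\,\lceil T+\log_2(H/\varepsilon)\rceil .$$
Write $F(I)$ for the set of transitions taken during an interval $I$. Take a union bound over all sets $F$ and all starting times. With probability at least $1-\varepsilon$, every interval $I$ of the episode has fewer than $\beta$ steps that are $F(I)$-transient. Assume this event, and suppose that $R_\tau=1$, so that some scale accepts.

Call a union of consecutive windows of this scale a *loop* if the MDP state and the automaton state agree at its two ends. A loop $I$ has even priority, so $F(I)$ is winning by Lemma 9(3). Any union $I$ of $m$ consecutive windows contains both of the following.

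- A loop of at least $m/(TQ)-1$ windows, by the pigeonhole principle.
- At least $m/\beta-1$ consecutive windows with no $F(I)$-transient step. These lie in a single end component contained in $F(I)$, because the union of two end components that share a state is an end component.

Suppose that $\tau\ge(4\beta TQ)^{N+1}$. Alternating the two observations gives loops $I_0\supseteq\cdots\supseteq I_N$ and end components $F_j$ with
$$F(I_{j+1})\subseteq F_j\subseteq F(I_j).$$
Fix a state $s$ visited in $I_N$. By Lemma 9(1), the $N+1$ nonempty ideals $J_s(F(I_j))$ form a chain in a semigroup with at most $N$ elements. Two consecutive ones coincide. The end component between them has the same ideal, so it is winning by Lemma 9(2).

The run has thus visited a winning end component. It follows that every policy earns at most $v^*+\varepsilon$.

Finally, $\log H=O(\log\tau)$. So all conditions on $\tau$ are met by a sufficiently large fixed power of $\lceil T/\varepsilon\rceil$, and $H=\tau^{O(1)}$. ∎

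The lower bounds extend beyond Definition 4 in three ways.

- *Discounting.* A return with discount factor $\gamma$ and per-step rewards in $[0,1-\gamma]$ is determined within $\varepsilon$ by its first $\lceil\log(1/\varepsilon)/(1-\gamma)\rceil$ labels. So $1/(1-\gamma)$ must also be exponential.
- *Nondeterministic automata.* In Lemmas 3 and 8, a policy in the worse environment can imitate the better environment online, except with probability $H2^{-n}$. The bounds therefore persist if the reward also reads auxiliary choices of the agent, such as the moves of a good-for-MDPs automaton (Hahn et al. 2020).
- *Uncalibrated rewards.* Offer the two environments as an initial choice. For any $R:\Sigma^H\to[0,1]$, some policy within $H2^{-n}$ of the optimal reward chooses the worse one.

## 4 Examples

**Next and finally.** Every formula built from $\mathbf X$, $\mathbf F$, $\mathbf G$, and Boolean connectives is stable. Suppose otherwise, and let $\ell$ exceed the nesting depth of $\mathbf X$. For large $n$, the BSCCs of the two chains of Lemma 3 have the same factors of length $\ell$, and each factor almost surely occurs infinitely often.

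By induction, at positions after the prefix $p$, each subformula is almost surely the same function of the next $\ell$ labels in both chains. In particular, each $\mathbf F\psi$ is constant there. The verdict is then the same function of the first $|p|+\ell$ labels in both chains, which contradicts parts 2 and 3 of the lemma.

**Response.** It follows that $\mathbf G(r\to\mathbf Fg)$ has polynomial horizon. Example 1 shows that $\mathbf G(r\to(w\,\mathbf U\,g))$ has exponential horizon.

**The degree must depend on the objective.** Let $a,b,c,d,e$ be distinct letters, and let $W$ forbid the factor $ae^nd$ for a fixed $n$. This objective is stable by the first example. In the two-line construction, advance with probability $1/T$ instead of $1/2$. The recurrence time is $O(T)$, while coupled excursions differ with probability at most $T^{-n}$. Hence the horizon is $\Omega(T^n)$.

**Control is harder than evaluation.** The formula $\mathbf{GF}(p\wedge\mathbf Xq)$ and its negation are both prefix-independent and stable. The formula is shuffle-closed, because every factor of $(uv)^\omega$ almost surely recurs in a random concatenation of $u$ and $v$. Its negation is not, as $u=\{p,q\}$ and $v=\emptyset$ show. Both can be evaluated from polynomially long episodes, but only the first has a polynomial control horizon.

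## 5 Conclusion

We classified all $\omega$-regular objectives by the length of the label sequences needed to evaluate them in an environment with recurrence time $T$. The length is constant, polynomial, or exponential, and splice stability decides between the last two cases. For staged objectives, stability and shuffle closure together characterize the existence of rewards with polynomial horizon.

The lower bounds concern scores computed from labels, and they do not apply to learners that build a model from state identities. Two questions remain open. We have not classified the control horizon of stable objectives that are not staged. Also, the polynomial degrees given by our proofs are large, and we do not know the optimal degree for a given objective.
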